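# QUANTILE SENSITIVITY ESTIMATION WITH OVERLAPPING BATCHES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity is usually averaged over disjoint batches. We ask what happens when the batches overlap. For geometrically ergodic Markov chains satisfying moment, density, aperiodicity and smoothness conditions, overlapping changes the order of the variance. With $n$ observations and growing batches of size $m=o(n)$ started every $d\le m$ steps, the variance is asymptotic to $(v/n)\{d+4\sqrt m/(3\sigma\sqrt\pi)\}$, where $v$ and $\sigma$ are explicit model constants. The root mean square error improves from $O(n^{-1/3})$ to $O(n^{-2/5})$. For full overlap, a self-normalized central limit theorem gives a confidence interval from one run whenever $m/n^{2/5}\to\infty$ and $\limsup m/n<1$. The conditions are verified for the M/M/1 queue and the discrete Ornstein-Uhlenbeck process.

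*Keywords:* quantile; sensitivity analysis; overlapping batches; Markov chain; local limit theorem

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F05, 62M05

## 1. Introduction

The derivative of a steady-state quantile shows how a service level or a risk measure responds to a change in a model parameter. Its simplest simulation estimator comes from infinitesimal perturbation analysis (IPA): find the observation at which the sample quantile is attained, and report its pathwise derivative. Since only one observation is reported, the estimator is generally inconsistent.

For independent and identically distributed (i.i.d.) data, Hong [6] obtained consistency by averaging over disjoint batches, with rate $n^{-1/3}$. Jiang and Fu [7] identified cases in which batching is unnecessary. Faster rates have come from other estimators. The kernel estimator of Liu and Hong [12] has rate $n^{-2/5}$, and conditional Monte Carlo (Fu, Hong and Hu [4]) reaches $n^{-1/2}$ when the model admits a suitable conditioning.

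Overlapping batches are standard in output analysis, where they are known to improve constants. For a mean, they leave the point estimator unchanged to first order and multiply the variance of the variance estimator by $2/3$ (Meketon and Schmeiser [13]). Su et al. [16] treat general functionals, but assume a root-$n$ central limit theorem for the underlying estimator, which IPA does not satisfy.

The closest work is Jiang and Fu [8], who average IPA estimators over disjoint batches of a dependent sequence, and whose central limit theorems assume convergence rates for the sample quantile. **Our main contribution** is to show that, for this estimator, overlapping improves the rate of convergence. Under assumptions A1–A4 below, we prove the following.

- Two batches of size $m$ that are shifted by $h$ steps, where $h\to\infty$ and $h\le m/2$, give estimators with correlation of order $h^{-1/2}$. They are nearly uncorrelated even if they share almost all their data.
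- Full overlap reduces the variance from order $m/n$ to order $\sqrt m/n$. The bias is $O(1/m)$, so the batched estimator attains the kernel rate $n^{-2/5}$.
- One confidence interval is valid for batch sizes ranging from just above $n^{2/5}$ to a fixed fraction of $n$. It requires no estimate of a density or a long-run variance.

The reason is that, as the batch slides, the rank of a fixed observation moves like a random walk. The selected observation therefore keeps changing, although the sample quantile hardly moves.

Several ideas have precedents. Coincidences between outputs of a moving median were studied for i.i.d. inputs in signal processing (Bovik [2]). Averaging over all subsamples smooths a sample quantile (Kaigh and Lachenbruch [9]), and it makes the nearest neighbour regression estimator consistent (Biau, Cérou and Guyader [1]). Our limit for very large batches is of the type found by Kesten and Spitzer [10] for random walks in random scenery. The proofs use the Nagaev–Guivarc'h operator method (Hennion and Hervé [5], Kontoyiannis and Meyn [11]).

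Section 2 derives the bias and variance, and Section 3 gives the limit theorems. Section 4 checks the assumptions in two examples, and Section 5 concludes.

## 2. IPA estimation with overlapping batches

### 2.1. Estimator and assumptions

Let $\{\xi_t,t\in\mathbb Z\}$ be a stationary Markov chain on a Polish space, with kernel $P$ and stationary law $\nu$. The output is $X_t=X(\xi_t)$, and $D_t=D(\xi_t)$ is its IPA derivative with respect to a parameter $\theta$. Let $F$ be the distribution function of $X_0$, and let $q$ be its $\alpha$-quantile, $0<\alpha<1$. We take as given the IPA identity (Hong [6])
$$q'_\alpha=\mathbb E[D_0\mid X_0=q],$$
which is the only place where $\theta$ enters. Put $\varepsilon_t=D_t-q'_\alpha$.

Let $W_j=\{j+1,\dots,j+m\}$ and $k=\lceil\alpha m\rceil$. Let $\tau_j$ be the time of the $k$th smallest output in $W_j$, with ties broken by time, and let $I_j=D_{\tau_j}$. For an offset $d\in\{1,\dots,m\}$, define
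$$\hat q'=\frac1l\sum_{i=0}^{l-1}I_{id},\qquad l=\Big\lfloor\frac{n-m}{d}\Big\rfloor+1.$$
The choice $d=m$ gives the deterministic batched estimator of [8], and $d=1$ is full overlap. Below, $C$ and $c$ are positive constants that may change from line to line.

**A1.** There are $V\ge1$ with $\nu V<\infty$ and $\rho<1$ such that $|P^tg-\nu g|\le C\rho^tV$ whenever $|g|\le V$. For every $p$, the function $|D|^p/V$ is bounded.

**A2.** On an open interval $J\ni q$ there is a measurable family of nonnegative kernels $Q_x$, concentrated on $\{X=x\}$, such that
$$P(g\mathbf 1\{X\in A\})=\int_AQ_xg\,dx\quad(A\subset J),\qquad Q_x1\le C,\qquad Q_xV\le CV.$$
The density $f(x)=\nu Q_x1$ is positive and Lipschitz on $J$.

**A3.** For some integers $r\ge1$ and $y$, with positive probability, the conditional law of $\sum_{t=1}^r\mathbf 1\{X_t\le q\}$ given $(\xi_0,\xi_r)$ charges both $y$ and $y+1$.

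Write $\mathbb E_x$ for expectation given $X_0=x$, obtained by replacing the transition into time $0$ by $Q_x/f(x)$. Set $\chi_x=\mathbf 1\{X\le x\}-F(x)$ and
$$\varphi(x)=\mathbb E_x\varepsilon_0,\qquad v(x)=\mathbb E_x\varepsilon_0^2,\qquad \psi(x)=\sum_{t\ne0}\mathbb E_x[\varepsilon_0\chi_x(\xi_t)].$$
The series converges geometrically by A1 and A2.

**A4.** As $x\to q$, we have $\varphi(x)=\varphi'(q)(x-q)+O((x-q)^2)$, $v(x)=v(q)+O(|x-q|)$ and $\psi(x)=\psi(q)+O(|x-q|)$. Moreover, $v(q)>0$.

The two constants in our results are
$$v=\operatorname{Var}(D_0\mid X_0=q),\qquad \sigma^2=\sum_{t\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{X_0\le q\},\mathbf 1\{X_t\le q\}).$$

**Remark 1.** A2 excludes ties near $q$, and A3 is a lattice aperiodicity condition. For i.i.d. states, A3 is automatic and $\psi=0$. Under dependence, $D_0$ may carry information about the other outputs even when $X_0$ is given. Thus $\mathbb E[I_0\mid X_{\tau_0}=x]$ need not equal $\mathbb E_xD_0$. That equality is used in [8, Equation (6)], so we do not rely on the results of [8].

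A strictly increasing transformation of $X$ does not change $\tau_j$. In the proofs of Sections 2 and 3, we therefore assume that $F(x)=x$ on $J$, so that $q=\alpha$ and $f=1$. This preserves A1–A4, after shrinking $J$.

### 2.2. Observations selected by several batches

For $0<\gamma\le1$, let $\mathcal B_\gamma$ be the space of functions with finite norm $\sup|g|/V^\gamma$, and let $\Pi g=(\nu g)1$. By Jensen's inequality, $\|P^t-\Pi\|\le C\rho^{\gamma t}$ on $\mathcal B_\gamma$, and $Q_x$ is bounded on $\mathcal B_\gamma$ uniformly in $x$. For a polynomial $g$, the operator
$$M_{x,g}=Q_x\big(g(D-q'_\alpha)\,\cdot\,\big)$$
is uniformly bounded from $\mathcal B_\gamma$ to $\mathcal B_{\gamma'}$ if $\gamma<\gamma'$. Each argument uses only finitely many of these spaces.

Put $\delta=m^{-1/2}\log m$ and $J_m=[\alpha-\delta,\alpha+\delta]$. Let $\langle u\rangle$ be the distance from $u$ to $2\pi\mathbb Z$. We write $a\prec b$ if $|a|\le C(\log m)^Cb$, and $a\doteq b$ if $a-b$ vanishes faster than every power of $m$. For a bounded complex function $w$, let $P_wg=P(e^wg)$.

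**Lemma 1.** *Suppose that A1–A3 hold.*

*(i) For small $\|w\|_\infty$,*
$$P_w^t=e^{t\lambda(w)}\Pi_w+O(\rho_1^t).\tag{1}$$
*Here $\lambda$ and $\Pi_w$ are analytic in $w$, $\lambda(0)=0$, $\Pi_0=\Pi$, and $\rho_1<\inf_w|e^{\lambda(w)}|$. If $w=z\mathbf 1\{X\le\alpha\}$ off $\{|X-\alpha|\le\delta'\}$, with $\delta'$ small, then*
$$\lambda(w)=\nu w+\tfrac12\sigma^2z^2+O(\|w\|_\infty^2\delta'+\|w\|_\infty^3).\tag{2}$$

*(ii) There is $\delta_0>0$ such that, if $w$ is real and equals $u\mathbf 1\{X\le\alpha\}$ off $\{|X-\alpha|\le\delta_0\}$, then*
$$\|P_{\mathrm iw}^t\|\le Ce^{-ct\langle u\rangle^2}.\tag{3}$$
*In particular, $\sigma^2>0$.*

*(iii) $\Pr\{X_{\tau_0}\notin J_m\}\doteq0$.*

*Proof.* (i) Analytic perturbation of the simple isolated eigenvalue $1$ of $P$ gives (1), together with
$$\lambda(w)=\nu w+\tfrac12\sum_t\operatorname{Cov}(w(\xi_0),w(\xi_t))+O(\|w\|_\infty^3),$$
where the covariance is bilinear; see [5, 11]. Let $w_1=w-z\mathbf 1\{X\le\alpha\}$. By A2, $P(|w_1|V)\le C\|w\|_\infty\delta'V$. By A1, each lag-$t$ covariance involving $w_1$ is then $O(\rho^{|t|}\|w\|_\infty^2\delta')$. This proves (2).

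(ii) Let $Y$ be the count in A3. Since $\Pr\{X_t=\alpha\}=0$, for small $\delta_0$ the function
$$\beta(\xi_0,\xi_r)=\min_{i=0,1}\Pr\Big\{Y=y+i,\ \min_{1\le t\le r}|X_t-\alpha|>\delta_0\ \Big|\ \xi_0,\xi_r\Big\}$$
has positive mean. Define $Rg(\xi_0)=\mathbb E[\beta(\xi_0,\xi_r)g(\xi_r)\mid\xi_0]$ and $s=2-|1+e^{\mathrm iu}|\ge c\langle u\rangle^2$. Pairing mass $\beta$ from the two values of $Y$ gives
$$|P_{\mathrm iw}^rg|\le(P^r-sR)|g|.$$
The operator on the right is positive and decreases with $s$. For small $s$, its leading eigenvalue is $1-s\,\nu R1+O(s^2)$, so its $t$th power has norm at most $Ce^{-cst}$. Monotonicity extends this bound to $s\in[0,2]$, with a smaller $c$. This proves (3). Comparing (3) with (1) and (2) gives $\sigma^2>0$.

(iii) For small real $s$, part (i) gives $\mathbb E\exp(s\sum_{t=1}^m\chi_x(\xi_t))\le Ce^{Cms^2}$. Chernoff's bound at $x=\alpha\pm\delta$ now gives a probability of at most $Ce^{-c\log^2m}$. □

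Fix a partition of $\{1,\dots,p\}$ into $b$ blocks, and a polynomial $g_B$ for each block $B$. For $\mathbf j=(j_1,\dots,j_p)$, let $E_{\mathbf j}$ be the event that $\tau_{j_a}=\tau_{j_{a'}}$ exactly when $a$ and $a'$ lie in the same block. On this event, let $\tau_B$ be the common value for block $B$, and define
$$A(\mathbf j)=\mathbb E\Big[\prod_Bg_B(\varepsilon_{\tau_B});\,E_{\mathbf j}\Big].$$
Call a polynomial $g$ *centred* if $\mathbb E_xg(\varepsilon_0)=O(|x-\alpha|)$. By A4, both $\varepsilon$ and $\varepsilon^2-v$ are centred.

**Lemma 2.** *Suppose that A1–A3 hold and that $b_0$ of the $g_B$ are centred. Fix $K\ge1$. Uniformly over $0\le j_1,\dots,j_p\le Km$,*
$$A(\mathbf j)\prec m^{(b-b_0-1)/2}\prod_{a=2}^p(1+\Delta_a)^{-1/2},$$
*where $\Delta_2,\dots,\Delta_p$ are the gaps between the $j_a$ arranged in increasing order.*

*Proof.* Assume that $j_1\le\dots\le j_p$. We have $\mathbb E|I_j|^s\le m\,\mathbb E|D_0|^s$ for all $s$. By Lemma 1(iii), we may therefore restrict all the selected outputs to $J_m$. There are no ties there, so $\tau_j=t$ if and only if $t\in W_j$ and exactly $k$ outputs in $W_j$ are at most $X_t$.

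Let $B(a)$ be the block containing $a$. Fourier inversion of the $p$ counts gives
$$A(\mathbf j)\doteq\sum_{(t_B)}\int_{J_m^b}\int_{[-\pi,\pi]^p}e^{-\mathrm ik\sum_au_a}\,\mathcal T\,\frac{du}{(2\pi)^p}\,dx.\tag{4}$$
The sum is over distinct *marked times* $t_B\in\bigcap_{a\in B}W_{j_a}$. To describe $\mathcal T$, set
$$w_s=\sum_{a:\,s\in W_{j_a}}u_a\mathbf 1\{X\le x_{B(a)}\},\qquad U_s=\sum_{a:\,s\in W_{j_a}}u_a,\qquad H=\sum_s\langle U_s\rangle^2.$$
Then $\mathcal T=\nu R_1\cdots R_{j_p+m}1$, where $R_s=P_{\mathrm iw_s}$ at unmarked times. At $s=t_B$, the factor $R_s$ is $M_{x_B,g_B}$ multiplied by the value of $e^{\mathrm iw_s}$ at $X=x_B$.

The marks and the $2p$ endpoints $j_a,j_a+m$ cut the product into a bounded number of stretches, each of which is a power of one operator. Apply (3) to each stretch, and pass through the spaces $\mathcal B_{1/(b+1)},\dots,\mathcal B_1$ at the marks. This gives $|\mathcal T|\le Ce^{-cH}$.

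Let $L=\lceil\log^2m\rceil$. Call a mark *isolated* if it is more than $3L$ from every endpoint and every other mark. By A2, $\|P_{\mathrm iw_s}-P\|\le C(\langle U_s\rangle+\delta)$. At an isolated mark $t$, telescoping therefore gives
$$P_{\mathrm iw_t}^LM_{x,g}P_{\mathrm iw_t}^L=\mathbb E_x[g(\varepsilon_0)]\,\Pi+O\big(L(\langle U_t\rangle+\delta)\big).$$
Use this at every isolated centred mark. At least a third of each stretch remains available for (3), so
$$|\mathcal T|\le Ce^{-cH}\prod_{B\text{ centred and isolated}}L(\langle U_{t_B}\rangle+\delta).$$

We now sum over the marks. By the Cauchy–Schwarz inequality, an isolated centred mark contributes
$$\sum_tL(\langle U_t\rangle+\delta)\prec m^{1/2}(1+H^{1/2}).$$
Any other isolated mark contributes at most $m$. Each non-isolated mark is near an endpoint or another non-isolated mark, so $e$ such marks can be placed in $\prec m^{e/2}$ ways. Hence
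$$\sum_{(t_B)}|\mathcal T|\prec m^{b-b_0/2}e^{-cH}.$$
The $x$-integral contributes $(2\delta)^b\prec m^{-b/2}$.

It remains to integrate over $u$. Let $S_a=\{j_a+1,\dots,\min(j_{a+1},j_a+m)\}$ for $a<p$, and let $S_p=W_{j_p}$. These sets are disjoint, and on $S_a$ the difference $U_s-u_a$ depends only on $u_1,\dots,u_{a-1}$. For arbitrary shifts $c_s$, Hölder's inequality gives
$$\int_{-\pi}^\pi\exp\Big(-c\sum_{s\in S}\langle u+c_s\rangle^2\Big)du\le C(1+|S|)^{-1/2}.$$
Integrating in the order $u_p,\dots,u_1$, we obtain
$$\int e^{-cH}du\le Cm^{-1/2}\prod_{a=2}^p(1+\Delta_a)^{-1/2}.$$
Multiplying the three contributions proves the lemma. □

### 2.3. Bias

To remove the logarithms for one or two batches, we move the Fourier integral off the imaginary axis. For $x\in J_m$, put
$$y=\sqrt m(x-\alpha),\qquad \zeta=\mathrm i\omega-\operatorname{sgn}y,\qquad z=\zeta/\sqrt m,\qquad T_z=P_{z\chi_x}.$$
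For any complex $z'$ with $|\operatorname{Re}z'|\le m^{-1/2}$,
$$\|T_{z'}^t\|\le Ce^{-ct\langle\operatorname{Im}z'\rangle^2},\qquad t\le m.\tag{5}$$
Indeed, for small $\langle\operatorname{Im}z'\rangle$ this follows from (1) and (2). Otherwise, (3) shows that a fixed power of $T_{\mathrm i\operatorname{Im}z'}$ has norm at most $1/2$, and the real part of $z'$ changes this power by $O(m^{-1/2})$.

**Theorem 1.** *If A1–A4 hold, then $\mathbb E[\hat q']-q'_\alpha=O(1/m)$.*

*Proof.* By stationarity, it suffices to consider $I_0$. Let $M_x=M_{x,\varepsilon}$ and $e_x=m\alpha-k+1-x=O(1)$. For an integer $Y$,
$$\mathbf 1\{Y=k\}=\frac1{2\pi\sqrt m}\int_{|\omega|\le\pi\sqrt m}e^{z(Y-k)}d\omega.$$
As in (4), it follows that
$$\mathbb E\varepsilon_{\tau_0}\doteq\frac1{2\pi}\iint e^{\zeta y+ze_x}\,\frac1m\sum_{t=1}^m\nu T_z^{t-1}M_xT_z^{m-t}1\ d\omega\,dy,\tag{6}$$
where $|y|\le\log m$. Note that $|e^{\zeta y}|=e^{-|y|}$. By (5), we may restrict the integral to $|\omega|\le\epsilon_1\sqrt m$, for a small constant $\epsilon_1$.

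In that range, (1) shows that the average over $t$ equals
$$e^{(m-1)\lambda}\{\Phi(z,x)+O(1/m)\},\qquad \lambda=\lambda(z\chi_x),\quad \Phi(z,x)=\nu\Pi_{z\chi_x}M_x\Pi_{z\chi_x}1.$$
The function $\Phi$ is analytic in $z$ and uniformly bounded. Uniformly for small $z$,
$$\Phi(z,x)=\lim_{N\to\infty}e^{-2N\lambda}\,\mathbb E_x\Big[\varepsilon_0\exp\Big(z\sum_{0<|t|\le N}\chi_x(\xi_t)\Big)\Big].$$
Since $\lambda=O(|z|^2)$, this gives $\Phi(z,x)=\varphi(x)+\psi(x)z+O(|z|^2)$. By A4 and (2),
$$\Phi(z,x)+O(1/m)=m^{-1/2}\{\varphi'(\alpha)y+\psi(\alpha)\zeta\}+O\big((y^2+|\zeta|^2)/m\big),$$
$$(m-1)\lambda+ze_x=\tfrac12\sigma^2\zeta^2+O\big(m^{-1/2}(|y||\zeta|^2+|\zeta|^3)\big).$$
Both $(m-1)\lambda+ze_x$ and $\frac12\sigma^2\zeta^2$ have real part at most $C-c\omega^2$. Therefore (6) equals
$$\frac1{2\pi\sqrt m}\iint\{\varphi'(\alpha)y+\psi(\alpha)\zeta\}e^{\zeta y+\sigma^2\zeta^2/2}\,d\omega\,dy+O(1/m).$$
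The substitution $(y,\omega)\mapsto(-y,-\omega)$ sends $\zeta$ to $-\zeta$ and preserves the region of integration. The integral is thus zero. □

### 2.4. Variance

Let $p_m(h)=\Pr\{\tau_0=\tau_h\}$, so that $p_m(0)=1$ and $p_m(h)=0$ for $h\ge m$.

**Lemma 3.** *If A1–A3 hold, then $p_m(h)\le C(1+h)^{-1/2}$. Moreover, as $h\to\infty$, uniformly in $m\ge h$,*
$$p_m(h)=\frac{1-h/m}{2\sigma\sqrt{\pi h}}+o(h^{-1/2}).$$

*Proof.* Let $1\le h<m$. Invert the count in $W_0$ with exponent $\mathrm iu$, and the count in $W_h$ with exponent $z-\mathrm iu$. By periodicity, we may take $|u|\le\pi$ and $|\operatorname{Im}z|\le\pi$. With $\tilde u=\sqrt h\,u$,
$$p_m(h)\doteq\frac1{4\pi^2m\sqrt h}\sum_{t=h+1}^m\iiint e^{\zeta y+ze_x}\,\nu T_{\mathrm iu}^hT_z^{t-h-1}Q_xT_z^{m-t}T_{z-\mathrm iu}^h1\ d\tilde u\,d\omega\,dy.$$
By (5) and the triangle inequality for $\langle\cdot\rangle$, the integrand is at most $Ce^{-|y|-c(\tilde u^2+\omega^2)}$ in modulus. This proves the bound. It also proves the expansion when $h/m\to1$, because the sum has $m-h$ terms.

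By passing to subsequences, we may now assume that $h/m\to\beta<1$. Discard the $t$ within $\sqrt m$ of either end of the sum. By (1) and (2), uniformly over the remaining $t$, the integrand converges pointwise to
$$\exp\Big(\zeta y+\tfrac12\sigma^2\big\{-\tilde u^2+(1-\beta)\zeta^2+(\sqrt\beta\,\zeta-\mathrm i\tilde u)^2\big\}\Big).$$
Its integral over $\tilde u$ is $(\sqrt\pi/\sigma)\exp\{\zeta y+\frac12\sigma^2(1-\beta/2)\zeta^2\}$. Integrating the exponential against $d\omega/2\pi$ gives a normal density in $y$, of total mass one. Dominated convergence yields $\sqrt h\,p_m(h)\to(1-\beta)/(2\sigma\sqrt\pi)$. □

**Theorem 2.** *Suppose that A1–A4 hold and $m\to\infty$.*

*(i) Uniformly for $0\le h\le2m$,*
$$\operatorname{Cov}(I_0,I_h)-v\,p_m(h)\prec\{m(1+h)\}^{-1/2}.$$

*(ii) If $m/n\to0$, then for any offsets $1\le d\le m$,*
$$\operatorname{Var}(\hat q')\sim\frac vn\Big(d+\frac{4\sqrt m}{3\sigma\sqrt\pi}\Big).$$

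*(iii) If $d=1$, then $\operatorname{Var}(\hat q')\asymp\sqrt{\min(l,m)}/l$, uniformly in $l=n-m+1\ge1$.*

*Proof.* Write
$$\mathbb E[\varepsilon_{\tau_0}\varepsilon_{\tau_h}]=v\,p_m(h)+\mathbb E[\varepsilon_{\tau_0}^2-v;\tau_0=\tau_h]+\mathbb E[\varepsilon_{\tau_0}\varepsilon_{\tau_h};\tau_0\ne\tau_h].\tag{7}$$
Apply Lemma 2 to the last two terms, with $b=b_0=1$ and $b=b_0=2$, respectively. Together with Theorem 1, this proves (i).

By A1, the strong mixing coefficient of the chain at lag $t$ is at most $C\rho^t$. For random variables $Y,Y'$ depending on parts of the chain at distance $t$, the covariance inequality (Doukhan [3]) gives
$$|\operatorname{Cov}(Y,Y')|\le C\rho^{t/2}\|Y\|_4\|Y'\|_4.\tag{8}$$
Hence $\sum_{h>2m}|\operatorname{Cov}(I_0,I_h)|\doteq0$. We use this in
$$l\operatorname{Var}(\hat q')=\sum_{|i|<l}(1-|i|/l)\operatorname{Cov}(I_0,I_{|i|d}).\tag{9}$$

For (ii), we have $ld\sim n$, and the weights in (9) tend to one uniformly over $|i|d\le2m$. After multiplication by $d$, the errors from (i) sum to $\prec1+dm^{-1/2}$, which is $o(d+\sqrt m)$. The main term is
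$$vd+2vd\sum_{i\ge1}p_m(id).$$
By Lemma 3, its second part is always $O(\sqrt m)$, which suffices when $d/m$ is bounded away from zero. If $d/m\to0$, the second part is asymptotic to
$$\frac{v\sqrt m}{\sigma\sqrt\pi}\int_0^1(1-t)t^{-1/2}dt=\frac{4v\sqrt m}{3\sigma\sqrt\pi}.$$
A subsequence argument completes (ii).

For (iii), Lemma 3 and $p_m(0)=1$ show that the main terms in (9) have a sum of order $\sqrt{\min(l,m)}$. The errors are smaller by a factor $\prec m^{-1/2}$. □

**Corollary 1.** *Suppose that A1–A4 hold. If $m\asymp n^{2/5}$ and $d=O(n^{1/5})$, then $\mathbb E(\hat q'-q'_\alpha)^2=O(n^{-4/5})$. If $d=1$ and $m\to\infty$, then $\hat q'\to q'_\alpha$ in mean square if and only if $n-m\to\infty$.*

**Remark 2.** (i) Overlapping by a fixed percentage does not improve the order of the variance. The order $\sqrt m/n$ is reached exactly when $d=O(\sqrt m)$. At a given $m$, the leading variance term under full overlap *decreases* with $\sigma$, because the ranks then move faster.

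(ii) The gain in rate is not an artefact of the bias bound. Take i.i.d. outputs $U+\theta D$ at $\theta=0$, where $U$ is uniform on $(0,1)$ and $D$ is $(U-\alpha)^2$ plus independent centred normal noise. The bias is $\mathbb E(U_{(k)}-\alpha)^2\sim\alpha(1-\alpha)/m$, so disjoint batches have root mean square error at least of order $n^{-1/3}$. Replacing $(U-\alpha)^2$ by a general function gives pointwise nonparametric regression. There, $n^{-2/5}$ is the optimal rate under two bounded derivatives (Stone [15]).

## 3. Limit theorems and confidence intervals

In this section, $d=1$. Let $N_t$ be the number of batches that select time $t$, and define
$$\hat q'=\frac1l\sum_tN_tD_t,\qquad \hat s^2=\frac1{l^2}\sum_tN_t^2(D_t-\hat q')^2.$$
Thus $\hat s$ is the standard error one would compute if the weights were fixed and the selected derivatives were independent.

### 3.1. Batches proportional to the run length

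Let $\mathbb B$ be a standard Brownian motion and $G_s=\mathbb B(s+1)-\mathbb B(s)$. For $\kappa>0$, define
$$\mathcal L_\kappa=\frac1{2\pi}\int_{\mathbb R}\int_{\mathbb R}\Big|\int_{[0,\kappa]\cap[r-1,r]}e^{\mathrm iuG_s}ds\Big|^2du\,dr.$$
This is the self-intersection local time of $G$ on $[0,\kappa]$, weighted by $(1-|s-s'|)_+$. It is strictly positive. Let $Z$ be a standard normal variable independent of $\mathbb B$.

**Lemma 4.** *Suppose that A1–A4 hold, $m\to\infty$ and $l/m\to\kappa\in(0,\infty)$. Put $a_t=m^{-3/4}N_t\varepsilon_t$. Then*
$$\Big(\sum_ta_t,\ \sum_ta_t^2\Big)\to\Big(\sqrt{v\mathcal L_\kappa/\sigma}\;Z,\ v\mathcal L_\kappa/\sigma\Big)$$
*in distribution and with all joint moments.*

*Proof.* *Step 1: moments of the limit.* For $\mathbf s=(s_1,s_1',\dots,s_b,s_b')$, let $\phi(\mathbf s)$ be the density at zero of $(G_{s_i}-G_{s_i'})_{i\le b}$. Put
$$\Psi(\mathbf s)=\phi(\mathbf s)\prod_{i=1}^b(1-|s_i-s_i'|)_+.$$
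Insert $e^{-\eta u^2}$ in the definition of $\mathcal L_\kappa$, take moments, and let $\eta\downarrow0$. Monotone convergence gives
$$\mathbb E\mathcal L_\kappa^b=\int_{[0,\kappa]^{2b}}\Psi(\mathbf s)\,d\mathbf s.$$

Relabel so that $s_i'<s_i$ and $0=s_0<s_1<\dots<s_b$. Given $\mathbb B$ up to time $\max(s_i',s_{i-1})+1$, the variance of $G_{s_i}$ is $\min\{1,s_i-\max(s_i',s_{i-1})\}$. Therefore
$$\Psi(\mathbf s)\le C^b\prod_{i=1}^b\{s_i-\max(s_i',s_{i-1})\}^{-1/2}.\tag{10}$$
There are $2^bb!$ labellings. Integrating (10), first in the $s_i'$, gives $\mathbb E\mathcal L_\kappa^b\le C^bb!$. The limiting pair thus has a moment generating function near zero, and is determined by its moments.

*Step 2: only pairings contribute.* For positive integers $p_1,\dots,p_b$ with sum $p$,
$$S:=\mathbb E\sum_{t_1,\dots,t_b\text{ distinct}}\ \prod_{i=1}^ba_{t_i}^{p_i}=m^{-3p/4}\sum_{0\le j_1,\dots,j_p<l}A(\mathbf j).$$
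Here the blocks have sizes $p_i$ and polynomials $\varepsilon^{p_i}$. Since $\sum_{\mathbf j}\prod_a(1+\Delta_a)^{-1/2}=O(m^{(p+1)/2})$, Lemma 2 gives
$$S\prec m^{(b-b_0)/2-p/4},$$
where $b_0$ counts the blocks of size one. Unless all $p_i$ equal $2$, we have $2(b-b_0)\le p-1$, and so $S\to0$.

If all $p_i$ equal $2$, write $\varepsilon^2=v+(\varepsilon^2-v)$ in each block. By the same bound, every term with a centred factor tends to zero. It remains to show that, for $p=2b$ and all $g_B=1$,
$$m^{-3b/2}\sum_{\mathbf j}A(\mathbf j)\to\sigma^{-b}\,\mathbb E\mathcal L_\kappa^b.\tag{11}$$

*Step 3: proof of (11).* Let $\eta=1/(4p+12)$. Call $\mathbf j$ *separated* if its $2p$ endpoints are at least $m^{1-\eta}$ apart. The other tuples form a fraction $O(m^{-\eta})$ of all tuples. By Lemma 2 and Hölder's inequality with exponents $3/2$ and $3$, their contribution to the left side of (11) is $\prec m^{-\eta/3}$.

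Let $\mathbf j$ be separated. At the endpoint $j_a$, the sequence $U_s$ jumps by $u_a$, so $H\ge cm^{1-\eta}\max_au_a^2$. We may thus restrict (4) to the cube $\max_a|u_a|\le\bar u:=m^{-1/2+\eta}$. On this cube, when all marks are isolated, (1) and (2) give
$$\mathcal T=\exp\Big(\mathrm im\sum_au_ax_{B(a)}-\tfrac12\sigma^2\sum_sU_s^2\Big)+O(m^{-1/2+3\eta}).$$
Only $\prec m^{b-1}$ choices of marks include a non-isolated one, and $|\mathcal T|\le C$ for these. Replacing $\mathcal T$ by the exponential therefore changes (4) by
$$\prec m^b\delta^b\bar u^p\,m^{-1/2+3\eta}\prec m^{-b/2-1/4}.$$

By Gaussian tail bounds, we may now extend the integrals to $u\in\mathbb R^p$ and $x\in\mathbb R^b$. Since
$$\sum_sU_s^2=m\operatorname{Var}\Big(\sum_au_aG_{j_a/m}\Big),$$
the $u$-integral is the density of $(\sigma\sqrt m\,G_{j_a/m})_a$ at the point $(k-mx_{B(a)})_a$. Its integral over $x$ is $m^{-b}(\sigma\sqrt m)^{-b}\phi(\mathbf j/m)$. A block with starting points $j,j'$ has $(m-|j-j'|)_+$ possible marks. Hence, uniformly over separated tuples,
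$$A(\mathbf j)=(\sigma\sqrt m)^{-b}\{\Psi(\mathbf j/m)+o(1)\}.$$
The function $\Psi$ is continuous almost everywhere. By (10), the averages of $\Psi(\mathbf j/m)^{3/2}$ over separated tuples are bounded. The Riemann sums therefore converge, which proves (11).

*Step 4.* Expand $(\sum a_t)^p(\sum a_t^2)^r$ according to which time indices coincide. The only surviving terms pair up the $p$ linear factors and leave each square alone. The expectation thus tends to zero for odd $p$. For even $p$, it tends to
$$(p-1)!!\;\mathbb E(v\mathcal L_\kappa/\sigma)^{p/2+r}.$$
These are the moments of the stated limit. □

### 3.2. A common confidence interval

**Theorem 3.** *Suppose that A1–A4 hold, $d=1$ and $m\to\infty$.*

*(i) If $m/n\to0$, then*
$$n^{1/2}m^{-1/4}(\hat q'-\mathbb EI_0)\xrightarrow{d}\mathcal N\Big(0,\frac{4v}{3\sigma\sqrt\pi}\Big).$$

*(ii) If $(n-m)/m\to\kappa\in(0,\infty)$, then*
$$m^{1/4}(\hat q'-q'_\alpha)\xrightarrow{d}\kappa^{-1}\sqrt{v\mathcal L_\kappa/\sigma}\;Z.$$

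*(iii) If $m/n^{2/5}\to\infty$ and $\limsup m/n<1$, then*
$$\frac{\hat q'-q'_\alpha}{\hat s}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* Part (ii) follows directly from Lemma 4.

For (i), let $R=\lfloor l/m\rfloor\to\infty$ and
$$Y_i=m^{-3/4}\sum_{im\le j<(i+1)m}(I_j-\mathbb EI_0).$$
By Lemma 4 and Theorem 1, the $Y_i$ have bounded fourth moments. They are stationary and geometrically strongly mixing, uniformly in $m$. The final incomplete sum has bounded variance by Theorem 2(iii). By Theorem 2(ii),
$$\operatorname{Var}\sum_{i<R}Y_i\sim\frac{4vR}{3\sigma\sqrt\pi}.$$

Split the $Y_i$ into groups of length $\lfloor R^{1/4}\rfloor$, separated by gaps of length $\lfloor R^{1/8}\rfloor$. By (8), the terms outside the groups contribute variance $O(R^{7/8})$. Replacing the groups by independent copies changes the characteristic function by $O(R\rho^{R^{1/8}})$ and the variance by $o(R)$. By Minkowski's inequality, the fourth moments of the group sums add up to $O(R^{7/4})=o(R^2)$. Lyapunov's theorem proves (i).

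For (iii), put $\tilde s^2=l^{-2}\sum_tN_t^2\varepsilon_t^2$. Lemma 3 gives $\mathbb E\sum_tN_t^2=O(l\sqrt m)$. By the triangle inequality and Corollary 1,
$$|\hat s-\tilde s|\le|\hat q'-q'_\alpha|\,l^{-1}\Big(\sum_tN_t^2\Big)^{1/2}=o_P(m^{1/4}l^{-1/2}).$$
By passing to subsequences, we may assume that we are in case (i) or case (ii). In case (ii), the claim follows from Lemma 4 and $\mathcal L_\kappa>0$.

In case (i), write
$$l^2\tilde s^2=\sum_{j,j'}\varepsilon_{\tau_j}^2\mathbf 1\{\tau_j=\tau_{j'}\}.$$
By Lemma 3 and the bound on the middle term of (7), the mean of this sum is asymptotic to $4vl\sqrt m/(3\sigma\sqrt\pi)$. Group its terms by the value of $\lfloor\min(j,j')/m\rfloor$. Each group is bounded by the same statistic for $2m$ consecutive batches, so its $L^4$ norm is $O(m^{3/2})$ by Lemma 4. By (8), the variance of the sum is $O(Rm^3)$, whereas its squared mean has order $R^2m^3$. Hence
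$$nm^{-1/2}\tilde s^2\to\frac{4v}{3\sigma\sqrt\pi}\quad\text{in probability}.$$
Finally, Theorem 1 gives $n^{1/2}m^{-1/4}(\mathbb EI_0-q'_\alpha)=O(n^{1/2}m^{-5/4})\to0$. The claim now follows from (i). □

**Remark 3.** Theorem 3 also holds from any fixed initial state, with $\mathbb EI_0$ still denoting the stationary mean. By A1, such a chain can be coupled to agree with a stationary one after a finite random time $T$ (Thorisson [17]). Only the first $T$ batches are affected. Since $D$ has moments of all orders, the vector $(N_t\varepsilon_t)_t$ changes by $o_P(m^{1/4})$ in $\ell^1$, and $(N_t)_t$ changes by $O_P(1)$. These changes are negligible on the scale $(l\sqrt m)^{1/2}\ge cm^{3/4}$.

## 4. Examples

We verify A1–A4 for the two models simulated in [8], returning to the original scale of $X$. For A1, we use the drift criterion (Meyn and Tweedie [14, Chapters 15–16]): an irreducible aperiodic chain satisfies the ergodicity bound if $PV\le\beta V+C$ for some $\beta<1$ and the sublevel sets of $V$ are small. For A4, we use the following lemma.

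**Lemma 5.** *Assume A1 and the kernel representation and bounds in A2, with $f$ positive on $J$. Suppose that the law of $(X_t)_{t\ge1}$ given $\xi_0$ depends only on $X_0$. Suppose also that $x\mapsto Q_x(D^i)$ is Lipschitz into $\mathcal B_1$ for $i=0,1,2$. Then $f$, $\varphi$ and $v(\cdot)$ are Lipschitz near $q$, and $\psi(x)=\psi(q)+O(|x-q|)$.*

*Proof.* The first three functions are built from $\nu Q_x(D^i)$, so they are Lipschitz. The terms of $\psi$ with $t>0$ sum to $\varphi(x)\sum_{t>0}\mathbb E_x\chi_x(\xi_t)$, which is $O(|x-q|)$. Those with $t<0$ sum to
$$\frac1{f(x)}\sum_{t\ge0}\nu\big[\chi_x\,(P^t-\Pi)Q_x(D-q'_\alpha)\big].$$
This is Lipschitz by A1 and the bound $\nu(V|\chi_x-\chi_{x'}|)\le C|x-x'|$, which follows from A2. □

### 4.1. M/M/1 Queue

Let the service and interarrival times $S_t$ and $A_t$ have means $\mu_S<\mu_A$. Let $\alpha>1-\mu_S/\mu_A$, so that $q>0$. The waiting time and its derivative form the chain
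$$X_{t+1}=(X_t+S_t-A_t)^+,\qquad D_{t+1}=(D_t+\Gamma_t)\mathbf 1\{X_{t+1}>0\},$$
where $\Gamma_t=S_t/\mu_S$ if $\theta=\mu_S$, and $\Gamma_t=-A_t/\mu_A$ if $\theta=\mu_A$.

Choose $\lambda>0$, and then a small $\eta>0$, such that $\mathbb Ee^{\lambda(S-A)+\eta|\Gamma|}<1$. Then $V=e^{\lambda X+\eta|D|}$ satisfies the drift condition. From any sublevel set, the state $(0,0)$ is reached in one step with probability bounded below. This gives A1.

Given $S-A=y$, we have $(S,A)=(y^++E,\,y^-+E)$, where $E$ is exponential with rate $1/\mu_S+1/\mu_A$. The density of $S-A$ is proportional to $e^{-y^+/\mu_S-y^-/\mu_A}$. Its product with $\mathbb E[e^{\eta|\Gamma|}\mid S-A=y]$ is bounded, and its product with $\mathbb E[\Gamma^i\mid S-A=y]$ is bounded and Lipschitz. This gives A2 and the hypotheses of Lemma 5. The randomness of $E$ gives $v>0$.

A3 holds with $r=2$: given $\xi_0=\xi_2=(0,0)$, both $X_1=0$ and $X_1>q$ have positive probability. Finally,
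$$1-F(x)=(\mu_S/\mu_A)e^{-(1/\mu_S-1/\mu_A)x},\qquad x>0.$$
The stationary waiting time is a supremum of affine functions of $\theta$ and is integrable for nearby parameters. We may therefore differentiate expectations of smooth test functions, which gives $\mathbb E_xD_0=-\partial_\theta F(x)/f(x)$. This is affine in $x$, so A4 holds.

### 4.2. Ornstein-Uhlenbeck Process

Let $a=1-\theta\Delta t\in(0,1)$, and let $Z_t$ be i.i.d. standard normal. The discretized process and its derivative with respect to the mean reversion rate $\theta$ satisfy
$$X_{t+1}=\mu+a(X_t-\mu)+\varsigma\sqrt{\Delta t}\,Z_t,\qquad D_{t+1}=aD_t-\Delta t\,(X_t-\mu).$$
Take $V=\exp(K|X-\mu|+|D|)$ with $Ka+\Delta t<K$. Then $PV\le CV^{a'}$ for some $a'<1$, and the two-step kernel has a positive continuous density. This gives A1.

The kernel $Q_x$ is a normal density in $x$ times a point mass, from which A2 and the hypotheses of Lemma 5 follow. The stationary pair $(X_0,D_0)$ is nondegenerate Gaussian. Hence $v>0$ and $\varphi$ is affine, so A4 holds.

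For A3, take $r=3$. Given $(\xi_0,\xi_3)$, the values of $X_3$ and $aX_1+X_2$ are fixed, while $X_1$ has a nondegenerate normal law. For almost every such conditioning, $X_2\ne q$ when $X_1=q$. The count therefore changes by exactly one as $X_1$ crosses $q$, which gives A3 at every level $\alpha$.

## 5. Conclusion

Under A1–A4, overlapping the batches reduces the variance of the IPA quantile sensitivity estimator from order $m/n$ to order $\sqrt m/n$. The batched estimator then attains the kernel rate $n^{-2/5}$. With full overlap, the counts of how often each observation is selected provide a valid standard error whenever $m/n^{2/5}\to\infty$ and $\limsup m/n<1$.

The results are asymptotic, and we have not studied finite-sample accuracy. When $n-m=o(m)$, we obtain the order of the variance but no limit law. Chains with ties near the quantile, long-range dependent sequences, and overlapping batches of regenerative cycles are not covered.
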